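# Sharp Bounds for Short-Circuit DNF Model Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo algorithms for DNF model counting draw random assignments and check them against clauses. Burkhardt, Harris and Schmitt recently showed that all trials can share one partly random clause order, using a randomized short-circuit rule. We ask what the best such rule is, and how much is lost by fixing the order.

We show that nothing is lost, even if an adversary chooses the order. A cyclic scan with a square-root cutoff gives an $(\varepsilon,\delta)$-approximation for $m$ clauses after $(1+O(\varepsilon))\,m\log(2/\delta)/\varepsilon^2$ clause checks. We prove that the leading constant is optimal among all black-box algorithms, and we find the optimal constant for every value of the clause overlap and every price of a sample. This also determines, to within a factor $1+o(1)$, the query complexity of estimating the size of a union of sets.

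## 1 Introduction

Given a DNF formula $\Phi$ with $m$ clauses, the *approximate model counting problem* asks for the probability $\mu$ that a random assignment satisfies $\Phi$, to relative error $\varepsilon$ and with failure probability at most $\delta$. It arises in probabilistic databases and in network reliability.

Karp and Luby [KL83] gave the first polynomial-time algorithm. Karp, Luby and Madras [KLM89] reduced the number of clause checks to about $8m\log(3/\delta)/\varepsilon^2$; we call their algorithm *KLM*. These methods use a clause only to compute its weight, draw an assignment satisfying it, and test a given assignment. Bringmann et al. [BLN+25] proved that, for general sets and constant $\delta$, any algorithm needs $\Omega(m/\varepsilon^2)$ such operations. Other recent work treats streaming and dynamic versions of the problem [MVC21, BBCW26].

KLM picks a fresh random clause at every step, which is expensive in practice. The algorithm of Burkhardt, Harris and Schmitt [BHS26], which we call *BHS*, scans the same permutation in every trial. It abandons a trial once the number of true clauses passes a random threshold. It is much faster in experiments, and its stopping rule needs about a quarter as many trials. However, its permutation must be partly random, and its work bound has an extra factor $\log(2/p)$. Here $p\in[1/m,1]$ is the *overlap*, the ratio of $\mu$ to the sum of the clause weights.

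This raises a question. *What is the best short-circuit rule for a fixed clause order, and how does it compare with algorithms that choose every check adaptively?*

Our main contribution is an asymptotically exact answer. We start each scan at the sampled clause, move cyclically, and stop at the next true clause or after a random number of steps. This works for every clause order, and no adaptive algorithm has a better leading constant. Table 1 gives the comparison.

**Table 1.** Clause checks, as a multiple of $m\log(1/\delta)/\varepsilon^2$, for large $m$ and small $\varepsilon,\delta$.

| Algorithm | Clause checks | Clause order |
|---|---|---|
| KLM | $8$ | random at each step |
| BHS | always at least $2$; at most $O(\log\frac2p)$ | fixed, partly random |
| Algorithm 1 | $1$ | fixed, arbitrary |
| Algorithm 2 | $(1-p)\bigl(1-(mp)^{-2}\bigr)$ | fixed, arbitrary |
| Lower bound | $(1-p)\bigl(1-(mp)^{-2}\bigr)$ | fully adaptive |

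More generally, suppose that a check costs $1$ and drawing an assignment costs $a\ge0$. Theorems 6 and 10 show that the optimal constant at overlap $p$ is
$$
\kappa(p)=(1-p)\Bigl(1-\frac1{mp}\Bigr)\Bigl(1+\frac{1+2a}{mp}\Bigr).
$$
Theorem 11 gives the optimal worst-case cost at every confidence level. For $a=1$ it implies (Theorem 12) that estimating a union of $m$ sets in the standard oracle model takes
$$
\Bigl(\frac23+o(1)\Bigr)\frac{z_\delta^2\,m}{\varepsilon^2}
$$
queries. Here $z_\delta$ is the two-sided normal quantile, so $z_\delta^2\sim2\log(1/\delta)$ as $\delta\to0$. Compared with [BLN+25], our lower bounds add the dependence on $\delta$, the dependence on $p$, and the leading constant. Like theirs, they concern black-box algorithms only.

We use several classical ideas. The identity behind the cyclic scan is a finite case of Kac's return-time formula [Kac47]. Stopping on a cost budget comes from KLM, and tuning by a pilot run is as in [DKLR00]. Random truncation that minimizes cost times variance is standard in simulation [GW92, RG15]. Our lower bounds use Hoeffding's comparison of three distributions [Hoe60] and a local normal approximation in the style of Le Cam [LeC86].

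## 2 Preliminaries and notation

We follow the notation of [BHS26]. The formula $\Phi$ is a disjunction of clauses $C_1,\dots,C_m$, each a conjunction of literals, of average width $w$. Each variable $v$ is true independently with probability $\rho(v)$. We write $\rho(C)$ for the probability that $C$ is true, and we set $\rho(\Phi)=\sum_i\rho(C_i)$ and $p=\mu/\rho(\Phi)$. Since $\rho(\Phi)$ is known, the task is to estimate $p$.

We assume $m\ge2$, $\rho(\Phi)>0$, $\varepsilon\le1/2$ and $\delta<3/4$. We write $M=m-1$ and take clause indices modulo $m$.

A *black-box algorithm* is given the weights and widths of the clauses. It learns everything else through two operations, which it may interleave adaptively.

- A *draw* from $C_i$ creates a fresh assignment $\nu$, distributed as $\rho$ conditioned on $C_i$, and returns an opaque handle to it. This costs $a$.
- A *check* takes a handle and a clause, and reports whether the assignment satisfies the clause. This costs $1$.

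KLM, its lazy variant in [BHS26], and BHS are all of this form. An *$(\varepsilon,\delta)$-algorithm* must halt almost surely and satisfy $\Pr(|\hat\mu-\mu|\le\varepsilon\mu)\ge1-\delta$ on every weighted formula with $m$ clauses. The price $a\ge0$ is fixed, and $O(\cdot)$ terms may depend on it. Taking $a=0$ counts only checks.

For $p\in[1/m,1]$ define
$$
x=\frac1{mp},\qquad q=\frac{mp-1}{M},\qquad r=\frac{mp}{M},
$$
$$
A(p)=(1-x)(1-q),\qquad H(p)=1+(1+2a)x.
$$
Then $x,q,A(p)\in[0,1]$ and $M\,A(p)H(p)=m\,\kappa(p)$. Let
$$
\kappa^*=\frac{(1+a)^2}{1+2a}.
$$

**Observation 1.** *(i) If $p,p'\in[1/m,1]$ and $|p'-p|\le\xi p$, then $|A(p')-A(p)|\le3\xi$ and $|H(p')-H(p)|\le(1+2a)\xi$. Hence $\kappa(p')=\kappa(p)+O(\xi)$.*

*(ii) We always have $\kappa(p)\le\kappa^*$. For large $m$ there are values $p^*\in(1/m,1)$ with $\kappa(p^*)\to\kappa^*$ as $m\to\infty$.*

*Proof.* For (i), note that $|x'-x|=x'|p-p'|/p\le\xi$ and $|q'-q|\le2\xi$. For (ii), the quadratic $(1-x)(1+(1+2a)x)$ has maximum $\kappa^*$, attained at $x=a/(1+2a)$. Use this $x$ if $a>0$, and use $p^*=m^{-1/2}$ if $a=0$. ∎

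We write $\mathcal N$ for a standard normal variable and define $z_\delta$ by $\Pr(|\mathcal N|>z_\delta)=\delta$. In work bounds, arithmetic operations and uniform random numbers take constant time. Logarithms are natural.

## 3 Cyclic Monte Carlo Sampling

Select a clause $C_s$ with probability $\rho(C_s)/\rho(\Phi)$, draw $\nu$ from $C_s$, and let $L$ be the number of clauses that $\nu$ satisfies. Each pair $(s,\nu)$ with $\nu$ satisfying $C_s$ has probability $\rho(\nu)/\rho(\Phi)$. This gives the familiar identity $p=\mathbb E[1/L]$. It also shows that, given $\nu$, the clause $C_s$ is uniform among the $L$ true clauses.

KLM estimates $m/L$ by the waiting time for a random clause to be true. The randomness in $s$ is already enough for this purpose. Define the *gap* $G\in\{1,\dots,m\}$ to be the least $j\ge1$ such that $\nu$ satisfies $C_{s+j}$.

**Lemma 2.** *For any order of the clauses, each clause lies in $\{C_{s+1},\dots,C_{s+G}\}$ with probability exactly $p$. In particular, $\mathbb E[G]=mp$.*

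*Proof.* Fix $\nu$. As $s$ ranges over the $L$ true clauses, the arcs $\{s+1,\dots,s+G\}$ partition the cycle. So a given clause lies in the chosen arc with probability $1/L$. Now average over $\nu$. ∎

Thus a sequential scan has the same mean length as the random search in KLM. It remains to decide when a long scan should be cut short.

## 4 Main Algorithm

The cutoff depends on a parameter $t\in(0,1]$. Define
$$
u_j=\sqrt{(1-t)^2+4tj/M},\qquad j=0,\dots,M.
$$
These values increase from $u_0=1-t$ to $u_M=1+t$. A second parameter $D>0$ sets the budget. The *default parameters* are $t=1/(1+2a)$ and $D=1+t$.

> **Algorithm 1.** Input: $\Phi,\varepsilon,\delta$, and parameters $t,D$.
>
> 1. Set $B\gets\dfrac{(D+6\varepsilon)^2}{4t}\cdot\dfrac{M\log(2/\delta)}{\varepsilon^2}$, $\;Y\gets0$, $\;N\gets0$.
> 2. While the total cost so far is less than $B$:
>    1. Select $C_s$ with probability $\rho(C_s)/\rho(\Phi)$, and draw $\nu$ from $C_s$.
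>    2. Choose $U$ uniformly from $(1-t,1+t]$. Let $R$ be the least $j$ with $u_j\ge U$.
>    3. Check $\nu$ against $C_{s+1},\dots,C_{s+R}$ in turn, stopping at the first true clause.
>    4. If none of them is true, set $Y\gets Y+(u_{R-1}+u_R)/2$.
>    5. Set $N\gets N+1$.
> 3. Return $\hat p=(1+MY/N)/m$ and $\hat\mu=\rho(\Phi)\hat p$.

Each iteration of the loop is a *trial*. The cutoff $R$ limits the number of steps in a trial, whereas the threshold in BHS limits the number of true clauses. For $a=0$ the default cutoff satisfies $\Pr(R\le j)=\sqrt{j/M}$.

The default parameters are optimal in the worst case. To be optimal at each value of $p$, we tune them with a short pilot run.

> **Algorithm 2.** Input: $\Phi$, $\varepsilon\le1/8$, and $\delta$.
>
> 1. Set $\xi\gets\varepsilon^{2/3}$. Run Algorithm 1 with $(\xi,\delta/2)$ and the default parameters. Let $\tilde p$ be the point of $[1/m,1]$ nearest to its estimate of $p$.
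> 2. Set $A_0\gets\min\{1,A(\tilde p)+3\xi\}$ and $H_0\gets H(\tilde p)+(1+2a)\xi$.
> 3. Run Algorithm 1 with $(\varepsilon,\delta/2)$, $t=A_0/H_0$ and $D=2A_0$. Return its output.

## 5 Analysis of the Algorithm

Everything in this section holds for an arbitrary clause order. Let $K$ be the cost of a trial, and let $Z\in[0,2]$ be the amount it adds to $Y$. The cutoff is designed so that a weighted sum of variance and cost can be bounded from the mean of $G$ alone.

**Lemma 3.** *We have $\mathbb E[Z]=q$ and*
$$
\operatorname{Var}(Z)+\frac{2t}{M}\,\mathbb E[K]\le r\bigl(A(p)+tH(p)\bigr).
$$

*Proof.* For $1\le j\le M$,
$$
\Pr(R=j)=\frac{u_j-u_{j-1}}{2t}=\frac{2}{M(u_{j-1}+u_j)},\qquad \Pr(R>j)=\frac{1+t-u_j}{2t}.
$$
The trial adds to $Y$ exactly when $R<G$, and it makes $\min\{G,R\}$ checks. Since $R$ is independent of $G$,
$$
\mathbb E[Z\mid G]=\frac{G-1}{M},\qquad
\mathbb E[Z^2\mid G]=\frac1M\sum_{j=1}^{G-1}\frac{u_{j-1}+u_j}{2}\le\frac1M\sum_{j=1}^{G-1}u_j,
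$$
$$
\mathbb E[K\mid G]=a+1+\sum_{j=1}^{G-1}\frac{1+t-u_j}{2t}.
$$
In the weighted sum the terms $u_j$ cancel:
$$
\mathbb E[Z^2\mid G]+\frac{2t}{M}\mathbb E[K\mid G]\le(1+t)\frac{G-1}{M}+\frac{2t(1+a)}{M}.
$$
Lemma 2 now gives $\mathbb E[Z]=q$ and
$$
\operatorname{Var}(Z)+\frac{2t}{M}\mathbb E[K]\le q(1-q)+t\Bigl(q+\frac{2(1+a)}{M}\Bigr).
$$
Finally, substitute $q=r(1-x)$ and $1/M=rx$. ∎

**Theorem 4.** *If $A(p)+tH(p)\le D$, then Algorithm 1 returns an $(\varepsilon,\delta)$-approximation. The default parameters satisfy this condition for every formula, and with them every execution costs at most*
$$
(1+6\varepsilon)^2\,\kappa^*\,\frac{m\log(2/\delta)}{\varepsilon^2}+m+a.
$$
*For $a=0$, the factor $1+6\varepsilon$ can be replaced by $1+3\varepsilon$.*

*Proof.* Let $\theta=2\varepsilon/(D+6\varepsilon)$ and $\gamma=\theta^2t/M$. We have $K\le M+a$ and $H(p)\ge1+a/M$, so
$$
\gamma K\le\theta^2tH(p)\le\theta^2D\le2\varepsilon\theta\le\theta.
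$$
Fix a sign and let $F=\pm\theta(Z-q)$. Then $\mathbb E[F]=0$ and $F\le2\theta$. Writing $e^{F+\gamma K}=e^F+e^F(e^{\gamma K}-1)$ and applying Lemma 3, we get
$$
\mathbb E\bigl[e^{F+\gamma K}\bigr]\le1+\tfrac12e^{2\theta}\theta^2\operatorname{Var}(Z)+e^{3\theta}\gamma\,\mathbb E[K]\le1+\tfrac12e^{3\theta}\theta^2Dr.
$$
Since $e^{3\theta}\le1/(1-3\theta)=(D+6\varepsilon)/D$, the right side is at most $e^{\theta\varepsilon r}$.

Therefore $\exp\sum_{i\le k}(F_i-\theta\varepsilon r+\gamma K_i)$ is a nonnegative supermartingale in the trial number $k$. The stopping time $N$ is bounded, and $\sum_{i\le N}K_i\ge B$. If $\pm(Y/N-q)>\varepsilon r$, the supermartingale ends above $e^{\gamma B}=2/\delta$, which has probability at most $\delta/2$. A union bound over the two signs proves correctness, because $|Y/N-q|\le\varepsilon r$ is equivalent to $|\hat p-p|\le\varepsilon p$.

For the default parameters, $A(p)+tH(p)\le(1-x)+(t+x)=D$. Also $D^2/(4t)=\kappa^*$ and $D\ge1$, with $D=2$ when $a=0$. The last trial exceeds the budget by at most $M+a$. ∎

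The next bound accounts for clauses of different widths. It removes the factor $\log(2/p)$ from the work bound of BHS.

**Theorem 5.** *Algorithm 1 can be implemented with expected work $O(w(B+m))$. With the default parameters, this is $O(mw\log(1/\delta)/\varepsilon^2)$.*

*Proof.* As in [BHS26], we sample variables only when they are needed, and select $C_s$ in constant time after linear preprocessing. We clear the assignment by retracing the scan, and compute $R$ by inverting the formula for $u_j$.

A trial touches only $C_s$ and clauses among $C_{s+1},\dots,C_{s+G}$. Any clause $C$ is selected with probability $\rho(C)/\rho(\Phi)\le p$. By Lemma 2, the expected work of a trial is therefore $O(mwp)$.

For $v\in[0,1]$ we have $(1-t+2tv)^2\ge(1-t)^2+4tv^2$. So $\Pr(R\le j)\le\sqrt{j/M}$, and hence $\mathbb E[R]\ge M/3$. Since $\min\{G,R\}\ge GR/m$, we get $\mathbb E[K]\ge pM/3$. Wald's equation gives $\mathbb E[N]\le3(B+m+a)/(pM)$, and a second application bounds the total work. ∎

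**Theorem 6.** *Algorithm 2 is an $(\varepsilon,\delta)$-algorithm. On any formula with overlap $p$, its expected cost is at most*
$$
\bigl(\kappa(p)+O(\varepsilon^{2/3}+\delta)\bigr)\frac{m\log(4/\delta)}{\varepsilon^2}.
$$

*Proof.* With probability at least $1-\delta/2$ we have $|\tilde p-p|\le\xi p$. In that case Observation 1 gives $A(p)\le A_0$ and $H(p)\le H_0$. So $A(p)+tH(p)\le2A_0=D$, and Theorem 4 applies to the second run.

Since $\xi^3=\varepsilon^2$, the pilot costs $O(\xi\,m\log(4/\delta)/\varepsilon^2)$. Since $A_0\ge3\xi$, the second run has
$$
\frac{(D+6\varepsilon)^2}{4t}=H_0\Bigl(A_0+6\varepsilon+\frac{9\varepsilon^2}{A_0}\Bigr)\le A(\tilde p)H(\tilde p)+O(\xi).
$$
The total cost is thus at most $(\kappa(\tilde p)+O(\xi))\,m\log(4/\delta)/\varepsilon^2$. By Observation 1, $\kappa(\tilde p)=\kappa(p)+O(\xi)$ if the pilot is accurate, and $\kappa(\tilde p)\le\kappa^*$ otherwise. ∎

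## 6 Lower bounds

### 6.1 A family of hard formulas

We construct formulas on which no check is much more informative than any other. Let $\Theta\in[0,1]$ be a random variable with $\Pr(\Theta<1)>0$. A formula has *profile* $\Theta$ if two conditions hold:

- all of its clauses have the same weight;
- given that any one clause is true, the other $M$ clauses are distributed as coin flips that are independent conditional on a common bias $\Theta$.

Define
$$
g_j=\mathbb E[(1-\Theta)^j],\qquad I_j=\frac{g_j-g_{j+1}}{g_j^2\,g_{j+1}},\qquad
\iota=\max\Bigl\{\frac{I_0}{1+a},\,I_1,\dots,I_{M-1}\Bigr\}.
$$
Since $\Pr(G>j)=g_j$ for $j\le M$, Lemma 2 shows that the overlap is $\frac1m\sum_{j=0}^Mg_j$. We call $\iota$ the *rate* of the profile. It will bound the information gained per unit of cost.

A profile is *admissible* if some measure $\lambda$ on $[0,1)$ satisfies $\int(1-u)\,d\lambda(u)<\infty$ and
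$$
\mathbb E[\Theta^k]=\exp\Bigl(-\int(1-u^k)\,d\lambda(u)\Bigr)\qquad\text{for }k=1,2,\dots.
$$
The following procedure is the exchangeable Marshall–Olkin construction [MO67, MS09], written as a monotone DNF. We take $0^0=1$.

> **Procedure P1.** Input: $m$ and the measure $\lambda$ of an admissible profile.
>
> 1. Create a variable $v_S$ for each nonempty $S\subseteq[m]$, and let $C_i=\bigwedge_{S\ni i}v_S$.
> 2. For $S\ne[m]$, set $\rho(v_S)=\exp\bigl(-\int u^{M-|S|}(1-u)^{|S|}\,d\lambda(u)\bigr)$.
> 3. Give $v_{[m]}$ any weight in $(0,1]$.

**Proposition 7.** *Procedure P1 produces a formula with profile $\Theta$. Any finite list of admissible profiles can be realized by formulas with identical clause weights and widths.*

*Proof.* The clause weights are equal by symmetry. Condition on $C_i$, and let $J\subseteq[m]\setminus\{i\}$ be nonempty. The clauses indexed by $J$ are all true exactly when $v_S$ is true for every $S\subseteq[m]\setminus\{i\}$ that meets $J$. The sum of $u^{M-|S|}(1-u)^{|S|}$ over these sets is $1-u^{|J|}$. So this event has probability $\mathbb E[\Theta^{|J|}]$. By inclusion–exclusion, these probabilities determine the joint distribution.

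The weight of $v_{[m]}$ scales all clause weights and does not affect the profile. We use it to equalize the weights across the list. ∎

**Lemma 8.** *Fix $\xi\in(0,1/2]$ and let $m$ be sufficiently large. For every $p_0\in(1/m,1)$ there is an admissible profile with overlap $p_0$ and*
$$
\frac1\iota\ge(1-\xi)\,\frac{m\,\kappa(p_0)\,p_0^2}{2(1-p_0)^2},\qquad \frac1{g_M}=O\Bigl(\frac1{\kappa(p_0)\,p_0}\Bigr).
$$

*Proof.* See Appendix A. ∎

For $\eta\in[0,1)$, the *dilution* $\Theta_\eta$ equals $0$ with probability $\eta$ and is distributed as $\Theta$ otherwise. It is admissible whenever $\Theta$ is: add to $\lambda$ an atom of mass $-\log(1-\eta)$ at $0$. It has $g_j^\eta=\eta+(1-\eta)g_j$, so its overlap is $p_0+\eta(1-p_0)$. Dilution shrinks the numerator of $I_j$ and enlarges its denominator, so $I_j^\eta\le I_j$.

### 6.2 The information in a check

Fix an admissible profile of rate $\iota$, and numbers $0<\alpha\le\eta$ with $\eta+\alpha<1$. Realize $\Theta_{\eta-\alpha},\Theta_\eta,\Theta_{\eta+\alpha}$ as in Proposition 7. Let $P_-,P,P_+$ be the corresponding distributions of the transcript of a black-box algorithm, including its own random choices. We may assume that it never repeats a check, and never checks an assignment against the clause it was drawn from.

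At each moment, give the $i$th draw a value $\sigma_i$. If some check on it has been true, then $\sigma_i=-1$. If it has had $j\ge0$ checks, all false, then $\sigma_i=1/g_j^\eta-1$. Define
$$
\tau=\frac{\alpha}{1-\eta},\qquad\zeta=\frac{\tau}{g_M},\qquad X=\tau\sum_i\sigma_i,\qquad\hat V=\tau^2\sum_i\sigma_i^2.
$$
We measure time by the number of checks. Let $V$ be the sum of the conditional variances, under $P$, of the increments of $X$ so far.

**Lemma 9.** *Under $P$, the processes $X$, $X^2-V$ and $\hat V-V$ are martingales. The increments of $X$ have magnitude at most $\zeta$, and $V$ is at most $\tau^2\iota$ times the cost so far. If $\zeta<1$, then for every event $\mathcal E$ the final values satisfy*
$$
P_-(\mathcal E)+P_+(\overline{\mathcal E})\ge\mathbb E_P\Bigl[\exp\Bigl(-|X|-\frac{\hat V}{2(1-\zeta)}\Bigr)\Bigr].\tag{1}
$$

*Proof.* A check changes at most one $\sigma_i$, and it changes nothing if that draw has already had a true check. Suppose the draw has had $j$ checks, all false. Whichever clause is checked next, $\sigma_i+1$ moves from $1/g_j^\eta$ to $1/g_{j+1}^\eta$ with probability $g_{j+1}^\eta/g_j^\eta$, and to $0$ otherwise.

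This increment has mean zero, variance $I_j^\eta$, and magnitude at most $1/g_M$. That gives the three martingales and the bound on the increments. The first check on a draw adds at most $\tau^2\iota(1+a)$ to $V$, and we charge it to that check together with the draw. Each later check adds at most $\tau^2\iota$.

Next we compute the likelihood ratios. Under $\Theta_\eta$, a sequence of answers for one draw that includes a true check has probability proportional to $1-\eta$. A sequence of $j$ false answers has probability $g_j^\eta$, and $g_j^{\eta\pm\alpha}=g_j^\eta\pm\tau(1-g_j^\eta)$. In both cases, replacing $\eta$ by $\eta\pm\alpha$ multiplies the probability by $1\pm\tau\sigma_i$. The algorithm's own choices cancel, so the likelihood ratio of $P_\pm$ to $P$ is
$$
\Lambda_\pm=\prod_i(1\pm\tau\sigma_i).
$$
The left side of (1) is at least $\mathbb E_P[\min\{\Lambda_-,\Lambda_+\}]$. We have $|\tau\sigma_i|\le\zeta$, and $\log(1+v)\ge v-\frac{v^2}{2(1-\zeta)}$ for $|v|\le\zeta$. This gives (1). ∎

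### 6.3 Optimality of the constants

We first show that Theorem 6 is tight at every overlap.

**Theorem 10.** *Let $m\to\infty$ and $\varepsilon,\delta\to0$. For every $p\in(1/m,1)$, every black-box $(\varepsilon,\delta)$-algorithm has expected cost at least*
$$
\bigl(\kappa(p)-o(1)\bigr)\frac{m\log(1/\delta)}{\varepsilon^2}
$$
*on some monotone weighted formula with overlap $p$. The $o(1)$ term is uniform in $p$.*

*Proof.* Fix a small $\xi>0$; constants in this proof may depend on it. We may assume $\kappa(p)\ge\xi$, so that $1-p$ and $1-x$ are bounded away from zero.

Let $d=(\varepsilon+\varepsilon^2)p$ and $p_0=p-d$. For small $\varepsilon$ we have $p_0>1/m$ and $\kappa(p_0)=\kappa(p)+O(\varepsilon)$. Take the profile of Lemma 8, and set $\alpha=\eta=d/(1-p_0)$. The three formulas then have overlaps $p-d$, $p$ and $p+d$. Since $\tau=d/(1-p)$, Lemma 8 gives $\zeta=O(\varepsilon)$ and
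$$
\frac1{\tau^2\iota}\ge\bigl(1-\xi-O(\varepsilon)\bigr)\frac{m\,\kappa(p)}{2\varepsilon^2}.\tag{2}
$$

Let $Q$ be the expected cost on the middle formula, which we may assume is finite, and let $J=\tau^2\iota Q$. By Lemma 9 and Fatou's lemma, the final values satisfy $\mathbb E_P[X^2]\le J$ and $\mathbb E_P[\hat V]\le J$.

Because $d>\varepsilon p$, we have $(1+\varepsilon)(p-d)<(1-\varepsilon)(p+d)$. Apply (1) to the event $\hat p>(1+\varepsilon)(p-d)$. The left side is at most $2\delta$, so Jensen's inequality gives
$$
\log\frac1{2\delta}\le\sqrt J+\frac{J}{2(1-\zeta)}.
$$
Hence $J\ge(2-o(1))\log(1/\delta)$. Combine this with (2), and let $\xi\to0$. ∎

For worst-case cost, the failure probability need not tend to zero.

**Theorem 11.** *Let $m\to\infty$ and $\varepsilon\to0$. Uniformly for $\delta\in(0,3/4)$, the optimal worst-case cost of a black-box $(\varepsilon,\delta)$-algorithm is*
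$$
(1+o(1))\,\frac{(1+a)^2}{2(1+2a)}\cdot\frac{z_\delta^2\,m}{\varepsilon^2}.
$$
*It is attained, in any clause order, by Algorithm 1 with the default $t$ and a suitable budget $B$.*

*Proof.* By passing to subsequences, we may assume that $\delta$ converges. If $\delta\to0$, then $z_\delta^2\sim2\log(1/\delta)$, and the result follows from Theorem 4 and from Theorem 10 at $p=p^*$. Appendix B treats a positive limit. ∎

Finally, consider the oracle model of [KLM89, BLN+25]. The input consists of $m$ finite sets of integers. A query returns the size of a set, returns a uniform element of a set, or tests whether a set contains a given integer. The algorithm now sees its samples, and it may test points that it never sampled. We show that this does not help.

**Theorem 12.** *Let $m\to\infty$ and $\varepsilon\to0$. Uniformly for $\delta\in(0,3/4)$, the optimal worst-case number of queries for an $(\varepsilon,\delta)$-approximation to the size of the union is $(\frac23+o(1))\,z_\delta^2m/\varepsilon^2$.*

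*Proof.* Our bounds on the accuracy and cost of Algorithm 1 hold for arbitrary sets. Taking $a=1$ and adding $m$ size queries gives the upper bound.

Conversely, fix $m,\varepsilon,\delta$ and an algorithm that makes at most $Q$ queries. Consider a formula from Procedure P1. Let $\omega_S$ be the probability that $S$ indexes exactly the true clauses, conditioned on $C_i$ for any $i\in S$.

For a large integer $h$, we build $m$ sets of size $h$. For each $S$ with $|S|\ge2$, create $\lfloor h\omega_S\rfloor$ points that lie in exactly the sets indexed by $S$. Fill each set up to size $h$ with points of its own. Then place all the points at distinct random positions in $\{1,\dots,h^2\}$. As $h\to\infty$, the size of the union divided by $mh$ tends to $p$.

A black-box algorithm can imitate these sets:

- it answers a size query with $h$;
- it answers a sample query by making a draw and labeling it with a fresh random position;
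- it answers a membership query by a check if the point is one of its labels, and by "no" otherwise.

In $Q$ queries to the real sets, the probability of sampling a point twice, or of naming an unsampled point of the union, tends to zero as $h\to\infty$. So does the effect of rounding. Hence the two transcript distributions converge in total variation.

For given $m$ and accuracy, the lower bounds in Theorems 10 and 11 use correctness on only finitely many formulas from Procedure P1. For large $h$, the imitation gives an $(\varepsilon+\varepsilon^2,\,\delta+\varepsilon\delta)$-approximation on all of them. It costs at most $Q$ when $a=1$, so the lower bound of Theorem 11 applies. ∎

## 7 Discussion

**Clause order.** A good ordering heuristic may still help on particular formulas. Theorems 6 and 10 show that it cannot improve the leading constant guaranteed at any value of $p$.

**Moderate accuracy.** The gain is visible at the parameters $\varepsilon=\delta=0.05$ used in [BHS26]. There the threshold of KLM is about $13{,}800\,m$ checks. BHS waits for more than $2{,}900$ successful trials, and each of them checks all $m-1$ other clauses. (The same count gives the entry $2$ in Table 1.) Algorithm 1 with $a=0$ never makes more than $1{,}960\,m$ checks. These figures come from the formulas; we have not measured running times.

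**Scope of the lower bounds.** The hard formulas are weighted and have $2^m-1$ variables. Our lower bounds do not restrict algorithms that use the literals and variable weights directly.

## Appendix A. Proof of Lemma 8

Let $y=mp_0-1\in(0,M)$. We need an admissible profile with
$$
\sum_{j=1}^Mg_j=y,\qquad\frac1\iota\ge(1-\xi)\frac{y(y+2+2a)}{2(M-y)}.\tag{3}
$$
The inequality in (3) is the first bound of the lemma, rewritten in terms of $y$. The second bound follows from it, since summing $1/g_{j+1}-1/g_j=I_jg_j$ gives $1/g_M\le1+\iota(a+mp_0)$.

Let $\Theta'$ have the $\mathrm{Beta}(1/2,\beta)$ distribution, so that $\mathbb E[(\Theta')^k]=\prod_{i=0}^{k-1}\frac{i+1/2}{i+1/2+\beta}$. Frullani's integral gives
$$
\log\frac{i+1/2+\beta}{i+1/2}=\int_0^1\frac{u^{i-1/2}(1-u^\beta)}{\log(1/u)}\,du.
$$
Summing over $i<k$ shows that $\Theta'$ is admissible, with
$$
d\lambda(u)=\frac{u^{-1/2}(1-u^\beta)}{(1-u)\log(1/u)}\,du.
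$$

Write $b_j$ and $I'_j$ for the quantities $g_j$ and $I_j$ of this profile. Then
$$
b_j=\prod_{i=0}^{j-1}\frac{\beta+i}{\beta+i+1/2},\qquad I'_j=\frac1{2(\beta+j)b_j^2},\qquad\frac{I'_{j+1}}{I'_j}=1+\frac1{4(\beta+j)(\beta+j+1)}.
$$
So $I'_j$ increases from $I'_0=1/(2\beta)$ to a finite limit $I$, and telescoping gives
$$
I\,e^{-1/(4(\beta+j))}\le I'_j\le I.\tag{4}
$$

**Case 1: $y\ge(2+2a)/\xi$.** As $\beta$ ranges over $(0,\infty)$, the sum $\sum_{j=1}^Mb_j$ ranges continuously over $(0,M)$. Choose $\beta$ so that it equals $y$, and take $\Theta=\Theta'$.

By (4), we have $b_j^{-2}\ge2I(\beta+j-\frac12)$ for $j\ge1$. Convexity and the inequality $2I\beta\ge1$ give
$$
y\le\int_0^M\frac{du}{\sqrt{2I(\beta+u)}}\le\int_0^M\frac{du}{\sqrt{1+2Iu}}=\frac{\sqrt{1+2IM}-1}{I}.
$$
Rearranging, $\iota\le I\le2(M-y)/y^2$. Since $y\ge(1-\xi)(y+2+2a)$, this proves (3).

**Case 2: $y<(2+2a)/\xi$.** Here constants may depend on $\xi$, and $\approx$ means equality up to a factor $1+O(1/m)$. Set
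$$
\beta=\frac{(1+a)^2M}{y(y+2+2a)}=\Omega(m).
$$
By (4), for $j\le M$ we have $I'_j\approx1/(2\beta)$ and $b_j\approx(1+j/\beta)^{-1/2}=\Omega(1)$. Therefore
$$
\sum_{j=1}^Mb_j\approx2\beta\bigl(\sqrt{1+M/\beta}-1\bigr)=\frac{2\beta y}{1+a}.
$$

Let $\Theta$ be the product of a $\mathrm{Poisson}(c)$ number of independent copies of $\Theta'$. This profile is admissible, with $\lambda$ equal to $c$ times the law of $\Theta'$. The empty product gives assignments that satisfy every clause, which play the role of the shared region in [BLN+25].

By continuity, we can choose $c$ so that $\sum_{j=1}^Mg_j=y$. For $j\ge1$,
$$
(1-e^{-c})\,b_j\le g_j\le c\,b_j+c^2.
$$
The left inequality forces $c=O(1/m)$. Thus $g_j\approx cb_j$ for $1\le j\le M$, and $c\approx(1+a)/(2\beta)$.

We have $\mathbb E[\Theta']=1/(2\beta+1)$ and $b_j-b_{j+1}=b_j/(2\beta+2j+1)=\Omega(\mathbb E[\Theta'])$. So for $1\le j<M$,
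$$
g_j-g_{j+1}=\mathbb E[\Theta(1-\Theta)^j]\le c(b_j-b_{j+1})+c^2\,\mathbb E[\Theta']\approx c(b_j-b_{j+1}).
$$
It follows that
$$
I_j\le\bigl(1+O(1/m)\bigr)\frac{I'_j}{c^2}\approx\frac{2\beta}{(1+a)^2},\qquad\frac{I_0}{1+a}\le\frac1{(1+a)g_1}\approx\frac{2\beta}{(1+a)^2}.
$$
Since $M\approx M-y$, this proves (3) for large $m$. ∎

## Appendix B. Proof of Theorem 11 when $\delta\to\delta_0>0$

We use the martingale central limit theorem in the following form [HH80, Chapter 3]. Consider a sequence of finite martingales starting at zero, with increments bounded by numbers that tend to zero. If their total conditional variances converge in probability to a constant $v\ge0$, then their final values converge in distribution to $\sqrt v\,\mathcal N$.

**Upper bound.** Fix $z>z_{\delta_0}$. Run Algorithm 1 on an arbitrary sequence of formulas, with the default $t$ and $B=\kappa^*z^2M/(2\varepsilon^2)$. Lemma 3 and the AM–GM inequality give
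$$
\operatorname{Var}(Z)\,\mathbb E[K]\le\frac{M}{2t}\Bigl(\frac{(1+t)r}{2}\Bigr)^2=\frac{\kappa^*Mr^2}{2}.\tag{5}
$$

Let $N_0=B/\mathbb E[K]$. Since $\mathbb E[K]\le a+mp\le(1+a)Mr$, we have $rN_0=\Omega(\varepsilon^{-2})$, and in particular $N_0\to\infty$. Also $\operatorname{Var}(K)\le(M+a)\mathbb E[K]$, so the cost of $O(N_0)$ trials has variance $O(MB)=o(B^2)$. By Chebyshev's inequality, $N/N_0\to1$ in probability.

Let $F_i=(Z_i-q)/(\varepsilon rN_0)$. These variables are independent, centered and bounded by $O(\varepsilon)$. By (5), $N_0\operatorname{Var}(F_i)\le1/z^2$. The algorithm fails exactly when $|\sum_{i\le N}F_i|>N/N_0$.

By Kolmogorov's maximal inequality, $\sum_{i\le N}F_i-\sum_{i\le N_0}F_i\to0$ in probability. Apply the central limit theorem along subsequences on which $N_0\operatorname{Var}(F_i)$ converges. The failure probability then has limit superior at most $\Pr(|\mathcal N|>z)<\delta_0$. Since $z$ can be arbitrarily close to $z_{\delta_0}$, the upper bound follows.

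**Lower bound.** Suppose that a sequence of $(\varepsilon,\delta)$-algorithms has worst-case cost at most $\kappa^*z_1^2m/(2\varepsilon^2)$, where $0<z_1<z_{\delta_0}$. Fix $z\in(z_1,z_{\delta_0})$, an integer $k\ge1$, and $\xi\in(0,1/2]$ with $z_1^2<(1-\xi)z^2$.

Take the profile of Lemma 8 at $p_0=p^*$, and set $d=(\varepsilon+\varepsilon^{3/2})p_0$ and $\alpha=d/(1-p_0)$. By Proposition 7, realize the dilutions $\Theta_0,\Theta_\alpha,\dots,\Theta_{2k\alpha}$ with identical clause weights. For $i=0,\dots,k$, let $\Phi_i$ be the formula with profile $\Theta_{2i\alpha}$. Its overlap is $p_0+2id$. For small $\varepsilon$, the intervals of acceptable outputs for these $k+1$ formulas are disjoint.

Fix $i<k$ and apply Lemma 9 with $\eta=(2i+1)\alpha$. Here $\tau=(1+o(1))\,\varepsilon p_0/(1-p_0)$ and $\zeta=O(\varepsilon)$. When the algorithm halts,
$$
V\le(1+o(1))\frac{z_1^2}{1-\xi}<z^2.
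$$
Without changing the output, extend the run with fresh draws, each checked once, until $V\ge z^2$. This terminates because $I_0^\eta>0$.

Each increment of $V$ is at most $\zeta^2$, so the final value of $V$ tends to $z^2$. By the central limit theorem, $X$ converges in distribution to $z\mathcal N$. Each increment of $\hat V$ is at most $2\zeta$ times the corresponding increment of $X$ in magnitude. Hence $\mathbb E_P[(\hat V-V)^2]\le4\zeta^2\,\mathbb E_P[V]\to0$.

Now apply (1) to the event that the output is too high for $\Phi_i$. We obtain
$$
\Pr_{\Phi_i}(\text{too high})+\Pr_{\Phi_{i+1}}(\text{too low})\ge\mathbb E\bigl[e^{-z|\mathcal N|-z^2/2}\bigr]-o(1)=\Pr(|\mathcal N|>z)-o(1).
$$
Summing over $i$ gives $(k+1)\delta_0\ge k\Pr(|\mathcal N|>z)$. Since $\Pr(|\mathcal N|>z)>\delta_0$, this is false for large $k$. ∎
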